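\documentclass[11pt,reqno]{amsart}
\usepackage{a4wide}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\p}{\mathbb{P}}
\newcommand{\e}{\mathbb{E}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\diff}{\,\mathrm{d}}
\newcommand{\me}{\mathrm{e}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\begin{document}

\title[A short proof for impulse dividends in an Omega model]{A short proof of double barrier optimality in a spectrally negative Omega model with a log-convex L\'evy tail}
\author{Claude}
\date{Autonomous unpublished manuscript}

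\begin{abstract}
We revisit the dividend problem with a fixed cost per payment, for a spectrally negative L\'evy surplus that goes bankrupt at a level-dependent rate while it is negative. The rate is bounded, and is constant below some level. When the L\'evy measure has a log-convex tail, a theorem of Mata states that exactly one double barrier strategy is optimal, and determines when its lower barrier is zero. We give a short proof of this theorem. The barriers are the endpoints of a sublevel set of the derivative of the Omega scale function, and optimality holds because the candidate value is a concave function of that scale function. Neither It\^o's formula nor the generator is used.
\end{abstract}

\maketitle

\section{Introduction}

This paper concerns De Finetti's dividend problem when every payment carries a fixed cost $\beta>0$, so that dividends are paid in lump sums. The natural candidates are the double barrier strategies $(c_1,c_2)$, which wait until the surplus passes $c_2$ and then pay it down to $c_1$. Their optimality was studied by Jeanblanc-Picqu\'e and Shiryaev \cite{JS} for Brownian motion with drift and by Loeffen \cite{L09} for a spectrally negative L\'evy process (SNLP). Alvarez and Rakkolainen \cite{AR} treated lump sum dividends for spectrally negative jump diffusions.

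In those works the business ends at ruin. In an \emph{Omega model} it continues, and goes bankrupt at rate $\omega(x)$ while the surplus is at $x<0$. Li and Palmowski \cite{LP} solved the corresponding upward passage problem in terms of an Omega scale function $H$, and Mata and Renaud \cite{MR} solved the dividend problem without costs when the L\'evy tail is log-convex. Under the same tail condition, and for non-increasing, piecewise continuous rates that are constant near $-\infty$, Mata \cite[Theorem 6.1]{M} showed that exactly one double barrier strategy is optimal with costs, and found the threshold $\beta_{\max}$ from which on its lower barrier is zero. More recently, Xu, Li, Xu and Palmowski \cite{XLXP} have combined Omega killing with singular dividends and voluntary liquidation.

The proof in \cite{M} minimises a function of two variables, using a compactness argument, two auxiliary minimisations and a case analysis. It verifies optimality with the Meyer--It\^o formula, which calls for the smoothness theory of $H$ on the whole line from \cite{MR} and a generator inequality adapted from Loeffen \cite{L08}. We prove the whole theorem (Theorem \ref{thm:main} below) from two observations instead.
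\begin{enumerate}
\item Choose $\lambda^*$ so that $\int_0^\infty(1-H'(z)/\lambda^*)^+\diff z=\beta$. Then the best barriers are the endpoints of the interval $\{H'\leq\lambda^*\}$. This gives existence, uniqueness and $\beta_{\max}$ together.
\item The performance function of this strategy is touched from above, at every point, by a positive multiple of $H$ plus a non-negative constant. It therefore inherits the supermartingale property from $H$.
\end{enumerate}
Beyond textbook facts we use two published results, on both of which the original proof also rests: the passage identity of \cite{LP}, and the theorem of Loeffen and Renaud \cite{LR} on the classical scale function. No result of \cite{M} or \cite{MR} is invoked.

Both observations have antecedents. Equating an area with the fixed cost is a known device in diffusion models; see Cadenillas, Choulli, Taksar and Zhang \cite{CCTZ}. For diffusions, the link between excessive and concave functions goes back to Dynkin. It was developed by Dayanik and Karatzas \cite{DK} and applied to impulse control by Egami \cite{E}. Verification through supermartingales appears in Christensen \cite{C}, and for SNLPs in Avram, Palmowski and Pistorius \cite{APP} and in \cite{XLXP}. Our touching function is the analogue of the one that Loeffen \cite{L08} compares with the candidate inside the generator. What we add is the combination of these ideas into a proof that needs no stochastic calculus and no optimisation in two variables.

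Section \ref{sec:prelim} sets up the problem, and Section \ref{sec:scale} derives the properties of $H$ that we need. The barriers are selected in Section \ref{sec:barrier} and shown to be optimal in Section \ref{sec:verif}. Section \ref{sec:main} concludes with the main theorem.

\section{Preliminaries}\label{sec:prelim}

\subsection{L\'evy processes}
Let $X$ be an SNLP with respect to a filtration $(\cF_t)_{t\geq0}$ satisfying the usual conditions. As is customary, we exclude processes with non-increasing paths. Under $\p_x$ the process starts at $x$. We write $\nu$ for the L\'evy measure of $-X$, $\psi(\theta)=\log\e_0[\me^{\theta X_1}]$ for the Laplace exponent and, for $p>0$, $\Phi(p)$ for the positive root of $\psi(\theta)=p$. Let $\tau_b^+=\inf\{t\geq0:X_t>b\}$. Starting from $x\leq b$, we have $X_{\tau_b^+}=b$ on $\{\tau_b^+<\infty\}$ and
\begin{equation}\label{eq:passage}
\e_x\big[\me^{-p\tau_b^+}\big]=\me^{-\Phi(p)(b-x)};
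\end{equation}
see \cite[Chapters 3 and 8]{K}. The following condition is in force throughout.

\begin{assumption}\label{ass}
The function $x\mapsto\nu(x,\infty)$ is log-convex on $(0,\infty)$.
\end{assumption}

\subsection{Optimisation problem}
Fix a discount rate $q>0$, a cost $\beta>0$ and a bankruptcy rate function $\omega:\reals\to[0,\phi]$ (Definition \ref{def:omega} below). A strategy $\pi$ is an adapted, non-decreasing, pure jump process
\[
L^\pi_t=\sum_{0\leq s<t}\Delta L_s^\pi,\qquad \Delta L^\pi_s=L^\pi_{s+}-L^\pi_s .
\]
Its surplus is $U^\pi=X-L^\pi$, and its set of payment times is $J^\pi=\{t\geq0:\Delta L_t^\pi>0\}$. It is admissible, written $\pi\in\Pi$, if $U^\pi_{t+}=U_t^\pi-\Delta L_t^\pi\geq0$ for every $t\in J^\pi$. Bankruptcy occurs at
\[
\sigma^\pi=\inf\Big\{t>0:\int_0^t\omega(U_s^\pi)\diff s>\mathbf e_1\Big\},
\]
where $\mathbf e_1$ is a standard exponential variable independent of $\cF_\infty$. The performance function and the value function are
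\[
v_\pi(x)=\e_x\Big[\sum_{t\in J^\pi,\ t<\sigma^\pi}\me^{-qt}(\Delta L^\pi_t-\beta)\Big],\qquad v_*(x)=\sup_{\pi\in\Pi}v_\pi(x),
\]
and $\pi\in\Pi$ is \emph{optimal} if $v_\pi=v_*$ on $\reals$.

Admissibility gives $L_t^\pi\leq\sup_{s\leq t}X_s^+$, so by \eqref{eq:passage}
\begin{equation}\label{eq:finite}
\e_x\Big[\sum_{t\in J^\pi}\me^{-qt}\Delta L_t^\pi\Big]=\e_x\Big[\int_0^\infty q\me^{-qt}L^\pi_t\diff t\Big]\leq x^++\frac1{\Phi(q)} .
\end{equation}
Thus $v_\pi(x)$ is well defined in $[-\infty,\infty)$. Put $\omega_q=q+\omega$ and
\[
D^\pi_t=\exp\Big(-\int_0^t\omega_q(U_s^\pi)\diff s\Big),\qquad D_t=\exp\Big(-\int_0^t\omega_q(X_s)\diff s\Big).
\]
Any term discounted to time $\infty$ is taken to be zero. Since $\me^{-qt}\,\p_x(t<\sigma^\pi\mid\cF_\infty)=D_t^\pi$, conditioning on $\cF_\infty$ gives
\begin{equation}\label{eq:alt}
v_\pi(x)=\e_x\Big[\sum_{t\in J^\pi}D_t^\pi(\Delta L_t^\pi-\beta)\Big].
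\end{equation}

\subsection{Bankruptcy rate function}
\begin{definition}\label{def:omega}
Let $\phi>0$ and $a\leq 0$. A bankruptcy rate function is a Borel function $\omega:\reals\to[0,\phi]$ that equals $\phi$ on $(-\infty,a)$ and vanishes on $[0,\infty)$.
\end{definition}
This covers all the rates in \cite{M}, which are in addition non-increasing and piecewise continuous.

\section{Scale functions}\label{sec:scale}

For $p>0$, the scale function $W_p$ vanishes on $(-\infty,0)$, is continuous, non-negative and increasing on $[0,\infty)$, and satisfies
\begin{equation}\label{eq:laplace}
\int_0^\infty\me^{-\theta x}W_p(x)\diff x=\frac1{\psi(\theta)-p},\qquad\theta>\Phi(p).
\end{equation}
Assumption \ref{ass} enters only through the following result.

\begin{theorem}[{Loeffen and Renaud \cite[Theorem 1.2]{LR}}]\label{thm:LR}
Under Assumption \ref{ass}, $W_q$ has a log-convex, and hence convex, derivative on $(0,\infty)$.
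\end{theorem}

\subsection{Omega scale functions}
From now on $p=q+\phi$. The Omega scale function $H$, denoted by $\mathcal H^{\omega_q}$ in \cite{M}, is the unique locally bounded solution of
\begin{equation}\label{eq:volterra}
H(x)=\me^{\Phi(p)(x-a)}+\int_a^{x\vee a}W_p(x-y)\,(\omega(y)-\phi)H(y)\diff y,\qquad x\in\reals .
\end{equation}
After a translation by $a$, the identity of Li and Palmowski reads as follows.

\begin{theorem}[{\cite[Theorem 2.5]{LP}}]
For all real $x\leq b$,
\begin{equation}\label{eq:exit}
\e_x\big[D_{\tau_b^+}\big]=\frac{H(x)}{H(b)} .
\end{equation}
\end{theorem}

The next proposition is all the regularity we need. The convexity is due to \cite[Proposition 2.1]{MR}. As in that paper, we obtain it by mixing translates of $W_q'$.

\begin{proposition}\label{prop:H}
The function $H$ is positive, continuous and strictly increasing on $\reals$. It is differentiable on $(0,\infty)$ and, with $H'(0):=H'(0+)$, its derivative is a continuous convex function $[0,\infty)\to(0,\infty)$ that tends to infinity.
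\end{proposition}

\begin{proof}
Since $q\leq\omega_q\leq p$, identities \eqref{eq:passage} and \eqref{eq:exit} give
\begin{equation}\label{eq:growth}
\me^{\Phi(q)(b-x)}\leq H(b)/H(x)\leq\me^{\Phi(p)(b-x)},\qquad x\leq b .
\end{equation}
As $H(a)=1$, the first assertion follows, and $H(x)\to\infty$ as $x\to\infty$.

Write \eqref{eq:volterra} as $H=E+W_p*f$, where $*$ is convolution on $\reals$, $E(x)=\me^{\Phi(p)(x-a)}$, and $f=(\omega-\phi)H$ is locally bounded and vanishes on $(-\infty,a)$. By \eqref{eq:laplace}, $\phi W_q*E=E$ and $\phi W_q*W_p=W_p-W_q$. Hence
\[
\phi W_q*H=E+(W_p-W_q)*f=H-W_q*f,
\]
that is, $H=W_q*(\omega H)$. Since $\omega$ vanishes on $[0,\infty)$, Tonelli's theorem gives, for $x\geq0$,
\[
H(x)-H(0)=\int_0^xh(z)\diff z,\qquad h(z)=\int_{-\infty}^0W_q'(z-y)\,\omega(y)H(y)\diff y .
\]
By Theorem \ref{thm:LR}, $h:(0,\infty)\to[0,\infty]$ is convex. Being finite almost everywhere, it is finite and continuous on $(0,\infty)$, so $H'=h$ there. The limit $H'(0+)$ exists by convexity. The remaining claims follow from $\Phi(q)H\leq H'\leq\Phi(p)H$, which is a consequence of \eqref{eq:growth}.
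\end{proof}

\section{Double barrier strategies}\label{sec:barrier}

Let $\mathcal C=\{(c_1,c_2):c_1\geq0,\ c_2>c_1+\beta\}$. For $(c_1,c_2)\in\mathcal C$, the $(c_1,c_2)$ strategy pays the surplus down to $c_1$ at each of the times $\tau^+_{(X_0\vee c_2)+n(c_2-c_1)}$, $n\geq0$. These are the successive passage times of the controlled surplus above $c_2$. The strategy is admissible, and we denote its performance function by $v_{c_1,c_2}$.

\subsection{Performance function}
The following formula is \cite[Proposition 4.1]{M}; we include the standard proof.

\begin{proposition}\label{prop:perf}
For $(c_1,c_2)\in\mathcal C$ and $x\in\reals$,
\[
v_{c_1,c_2}(x)=\frac{H(x\wedge c_2)}{g(c_1,c_2)}+(x-c_2)^+,\qquad\text{where}\quad g(c_1,c_2)=\frac{H(c_2)-H(c_1)}{c_2-c_1-\beta}.
\]
\end{proposition}

\begin{proof}
If $x\leq c_2$, every payment yields $c_2-c_1-\beta$. By \eqref{eq:alt}, \eqref{eq:exit} and the strong Markov property,
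\[
v_{c_1,c_2}(x)=(c_2-c_1-\beta)\,\frac{H(x)}{H(c_2)}\sum_{n\geq0}\Big(\frac{H(c_1)}{H(c_2)}\Big)^n=\frac{H(x)}{g(c_1,c_2)} .
\]
Starting at $x>c_2$ rather than at $c_2$ only adds $x-c_2$ to the payment at time $0$.
\end{proof}

\subsection{The candidate barriers}
Let $a^*$ be any minimiser of $H'$ on $[0,\infty)$, and put
\[
A(\lambda)=\int_0^\infty\Big(1-\frac{H'(z)}{\lambda}\Big)^+\diff z,\qquad\lambda\geq H'(a^*).
\]
Since $H'$ is positive, continuous and tends to infinity, $A$ is finite, continuous and strictly increasing. It vanishes at $H'(a^*)$, and it tends to infinity by monotone convergence. We may therefore define $\lambda^*>H'(a^*)$, and then $c_1^*$ and $c_2^*$, by
\begin{equation}\label{eq:def}
A(\lambda^*)=\beta,\qquad[c_1^*,c_2^*]=\{z\geq0:H'(z)\leq\lambda^*\}.
\end{equation}
Indeed, by Proposition \ref{prop:H} this set is a compact interval containing $a^*$. As $H'(a^*)<\lambda^*$, convexity also shows that $H'<\lambda^*$ on $(c_1^*,c_2^*)$, and that
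\begin{equation}\label{eq:mono}
H'(c_2^*)=\lambda^*\quad\text{and}\quad H'\text{ is non-decreasing on }[c_2^*,\infty).
\end{equation}

\begin{proposition}\label{prop:area}
For $0\leq y\leq x$,
\begin{equation}\label{eq:area}
x-y-\frac{H(x)-H(y)}{\lambda^*}\leq\beta,
\end{equation}
with equality if and only if $(y,x)=(c_1^*,c_2^*)$. Consequently $(c_1^*,c_2^*)$ belongs to $\mathcal C$ and is the only minimiser of $g$ on $\mathcal C$, and $g(c_1^*,c_2^*)=\lambda^*$.
\end{proposition}

\begin{proof}
The left-hand side is $\int_y^x(1-H'(z)/\lambda^*)\diff z$. The integrand is positive on $(c_1^*,c_2^*)$ and negative outside $[c_1^*,c_2^*]$. The integral is thus largest exactly when $[y,x]=[c_1^*,c_2^*]$, and it then equals $A(\lambda^*)=\beta$. The case of equality gives $c_2^*-c_1^*>\beta$, because $H$ is strictly increasing. For $(y,x)\in\mathcal C$, \eqref{eq:area} rearranges to $g(y,x)\geq\lambda^*$.
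\end{proof}

\section{Verification of optimality}\label{sec:verif}

We start with a verification lemma that assumes no differentiability (compare \cite{C}).

\begin{lemma}[Verification lemma]\label{lem:verif}
Let $v:\reals\to[0,\infty)$ be continuous, and suppose that
\begin{align}
\e_x[D_t\,v(X_t)]&\leq v(x), && x\in\reals,\ t\geq0,\label{eq:V1}\\
v(x)-v(y)&\geq x-y-\beta, && x\geq y\geq0.\label{eq:V2}
\end{align}
Then $v_\pi\leq v$ on $\reals$ for every $\pi\in\Pi$.
\end{lemma}

\begin{proof}
Fix $x$ and $\pi$. We may assume that $v_\pi(x)>-\infty$. Then, by \eqref{eq:finite}, the dividends and the costs in \eqref{eq:alt} both have finite expectation. Since $D_t^\pi\geq\me^{-pt}$, almost surely only finitely many payments fall in any bounded time interval. List the payment times as stopping times $T_1,T_2,\dots$ in increasing order, with $T_n=\infty$ if there are fewer than $n$. Put $T_0=0$, $Y_0=x$, and $Y_n=U^\pi_{T_n+}$ for $n\geq1$.

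By \eqref{eq:V1} and the Markov property, $D_tv(X_t)$ is a non-negative right-continuous supermartingale, whatever the starting point. On $\{T_n<\infty\}$, the process $Y_n+X_{T_n+t}-X_{T_n}$ is a copy of $X$ started at $Y_n$, relative to the filtration $(\cF_{T_n+t})_{t\geq0}$. The controlled surplus follows this copy up to the stopping time $t=T_{n+1}-T_n$. Optional stopping, followed by \eqref{eq:V2} and admissibility, gives
\[
\e_x\big[D^\pi_{T_n}v(Y_n)\big]\geq\e_x\big[D^\pi_{T_{n+1}}v(U^\pi_{T_{n+1}})\big]\geq\e_x\big[D^\pi_{T_{n+1}}(\Delta L^\pi_{T_{n+1}}-\beta)\big]+\e_x\big[D^\pi_{T_{n+1}}v(Y_{n+1})\big].
\]
Iterating from $n=0$ and using $v\geq0$, we get $v(x)\geq\e_x\big[\sum_{n=1}^ND^\pi_{T_n}(\Delta L^\pi_{T_n}-\beta)\big]$. As $N\to\infty$, the right-hand side tends to $v_\pi(x)$ by dominated convergence.
\end{proof}

\begin{theorem}\label{thm:opt}
Under Assumption \ref{ass}, the $(c_1^*,c_2^*)$ strategy given by \eqref{eq:def} is optimal.
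\end{theorem}

\begin{proof}
By Propositions \ref{prop:perf} and \ref{prop:area}, its performance function is
\[
v(x)=H(x\wedge c_2^*)/\lambda^*+(x-c_2^*)^+,
\]
which is positive and continuous. We check the two conditions of Lemma \ref{lem:verif}. Condition \eqref{eq:V2} is precisely \eqref{eq:area} applied to $y\wedge c_2^*$ and $x\wedge c_2^*$.

For \eqref{eq:V1}, note first that $H$ itself satisfies this condition. Indeed, for $b\geq x$, \eqref{eq:exit} and the Markov property give
\[
H(x)\geq H(b)\,\e_x\big[D_{\tau_b^+};\,t<\tau_b^+\big]=\e_x\big[D_tH(X_t);\,t<\tau_b^+\big],
\]
and we let $b\to\infty$.

Now fix $x\in\reals$, and put $\mu=H'(x\vee c_2^*)$ and $u=v-H/\mu$. By \eqref{eq:mono}:
\begin{itemize}
\item on $(-\infty,c_2^*]$, the function $u=(1/\lambda^*-1/\mu)H$ is non-negative and non-decreasing, and it vanishes identically there if $x\leq c_2^*$;
\item on $(c_2^*,\infty)$, the derivative $u'=1-H'/\mu$ is non-negative to the left of $x$ and non-positive to the right of $x$.
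\end{itemize}
So $u$ attains its maximum over $\reals$ at $x$, and $u(x)\geq0$. In other words, $v\leq H/\mu+u(x)$ everywhere, with equality at $x$. Since $D_t\leq1$,
\[
\e_x[D_t\,v(X_t)]\leq\frac1\mu\,\e_x[D_tH(X_t)]+u(x)\leq\frac{H(x)}\mu+u(x)=v(x).\qedhere
\]
\end{proof}

\begin{remark}
The same proof gives the sufficient condition of \cite[Theorem 5.1]{M}. Replace Assumption \ref{ass} by the hypotheses that $H\in C^1(0,\infty)$, that $(c_1^*,c_2^*)$ minimises $g$ on $\mathcal C$, and that $H'$ is non-decreasing on $[c_2^*,\infty)$. With $\lambda^*=g(c_1^*,c_2^*)$, inequality \eqref{eq:area} follows from minimality when $x-y>\beta$ and from \eqref{eq:growth} otherwise. The equation $H'(c_2^*)=\lambda^*$ in \eqref{eq:mono} is the first-order condition in $c_2$.
\end{remark}

\section{The optimal barriers under a log-convex tail}\label{sec:main}

Keeping the notation of \cite{M}, let $\zeta(0)$ be the point at which $H'$ returns to its initial value. Precisely, it is the largest $z\geq0$ with $H'(z)=H'(0+)$. By Proposition \ref{prop:H},
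\begin{equation}\label{eq:zeta}
\{z\geq0:H'(z)\leq H'(0+)\}=[0,\zeta(0)].
\end{equation}
We can now prove \cite[Theorem 6.1]{M}.

\begin{theorem}\label{thm:main}
Let $X$ be an SNLP whose L\'evy measure has a log-convex tail, let $\omega$ be as in Definition \ref{def:omega}, and let $q,\beta>0$. Then exactly one double barrier strategy is optimal among all admissible strategies, namely the $(c_1^*,c_2^*)$ strategy given by \eqref{eq:def}. Furthermore, with
\[
\beta_{\max}=\zeta(0)-\frac{H(\zeta(0))-H(0)}{H'(0+)},
\]
we have $c_1^*=0$ if and only if $\beta\geq\beta_{\max}$ or $a^*=0$.
\end{theorem}

\begin{proof}
Optimality is Theorem \ref{thm:opt}. For any other $(c_1,c_2)\in\mathcal C$, Propositions \ref{prop:perf} and \ref{prop:area} give
\[
v_{c_1,c_2}(0)=\frac{H(0)}{g(c_1,c_2)}<\frac{H(0)}{\lambda^*}=v_{c_1^*,c_2^*}(0),
\]
so that strategy is not optimal. Next, \eqref{eq:zeta} shows that $A(H'(0+))=\beta_{\max}$. As $A$ is strictly increasing, \eqref{eq:def} gives
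\[
c_1^*=0\iff H'(0+)\leq\lambda^*\iff\beta_{\max}\leq\beta .
\]
Finally, if $a^*=0$ then $\beta_{\max}=A(H'(a^*))=0$, so this case is contained in $\beta\geq\beta_{\max}$.
\end{proof}

\begin{remark}
Once $H$ is known, the barriers can be computed by solving the monotone equation $A(\lambda)=\beta$, for instance by bisection. There is no need to decide beforehand whether $c_1^*=0$. Since $\lambda^*$ increases with $\beta$, \eqref{eq:def} also shows that $c_1^*$ is non-increasing and $c_2^*$ is strictly increasing in $\beta$.
\end{remark}

\end{document}
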